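\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\enc}[1]{[\![#1]\!]}
\newcommand{\conf}[1]{\langle #1\rangle}
\newcommand{\true}{\mathtt{true}}
\newcommand{\CT}{\mathit{CT}}
\newcommand{\Fv}{\mathit{Fv}}
\newcommand{\SA}{\mathcal{SA}}
\newcommand{\QA}{\mathcal{QA}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\step}{\longrightarrow}

\title{A short proof that multiple heads add expressive power to CHR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint Handling Rules (CHR) is a language of guarded rules, each of which may rewrite several constraints at once. Di Giusto, Gabbrielli and Meo proved that CHR cannot be encoded into its single-headed fragment, if the encoding must keep the constraint theory, translate goals compositionally and preserve the data sufficient answers of rule heads and their parts.

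We give a shorter, self-contained proof of this theorem. It uses the rule $h,h\Leftrightarrow\true$ and the two goals $h$ and $(h,h)$. In a single-headed computation with answer $\true$ neither half of the goal can help the other, so one half can be erased. A similar observation gives a short proof of their hierarchy theorem for qualified answers, where answers are compared with multiplicities and user-defined predicates of arity zero are allowed.
\end{abstract}

\section{Introduction}

Constraint Handling Rules (CHR) \cite{Fr98} is a concurrent language in which guarded rules rewrite a multiset of user-defined constraints. Guards are checked against a store of built-in constraints, whose meaning is fixed by a theory $\CT$. The head of a rule may contain several atoms. The fragment in which every head is a single atom is called CHR$_1$.

Once function symbols are available CHR$_1$ is Turing complete, so computability does not tell it apart from CHR. Di Giusto, Gabbrielli and Meo \cite{DGM09,DGM12} separated the two languages by means of encodings. Their main theorem \cite[Theorem~4.3]{DGM12} excludes any translation of CHR into CHR$_1$ which keeps $\CT$, commutes with the conjunction of goals and preserves data sufficient answers, that is, the results of computations which leave no user-defined constraint. Answers need to be preserved only for rule heads and their parts, and programs may be translated in any way at all.

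The difficulty is that two single-headed goals can still cooperate, by exchanging information through shared variables. The proof in \cite{DGM12} starts from a rule $H,G\Leftrightarrow c$ where $c$ is required to carry some information, and therefore it has to analyze this exchange. It locates the transition at which the answer first becomes entailed, extracts a constraint $c'$ from the preceding configuration, determines which half of the goal made that transition, and replays this half with input $c'$.

In this paper we take $c=\true$, which is the case excluded there. A computation with answer $\true$ never constrains the shared variables, so there is no exchange to analyze: we erase one half of the computation and the other half is still a computation. The critical transition, the constraint $c'$ and the choice between the two halves all disappear, as does the assumption that the signature has a constant and a function symbol. No result of \cite{DGM12} is used.

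Section~\ref{sec:prelim} recalls the language. Section~\ref{sec:sep} proves the theorem; the whole argument consists of Lemma~\ref{lem:erase} and the few lines which prove Theorem~\ref{th:main}. Section~\ref{sec:hier}, which is not needed for this, treats qualified answers and heads of bounded size, counting multiplicities and using predicates of arity zero. Section~\ref{sec:concl} discusses earlier work and what we take from it.

\section{Preliminaries}\label{sec:prelim}

The definitions in this section are those of \cite{DGM12}, which in turn follows \cite{Fr98}.

\subsection{Constraints and notation}

Predicate symbols are either \emph{built-in} or \emph{user-defined}. A user-defined constraint is an atom with a user-defined predicate. A built-in constraint is formed from atoms with built-in predicates, among them equality, by conjunction and existential quantification. Built-in constraints are interpreted by a consistent first-order theory $\CT$, in which user-defined predicates do not occur.

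A comma denotes both conjunction and multiset union, and $\true$ is the empty conjunction. We write $\Fv(\phi)$ for the set of free variables of $\phi$. The prefix $\exists_Y$ quantifies the variables in $Y$, and $\exists_{-V}$ quantifies all free variables outside $V$.

We need one rule of first-order logic. If no variable of $Y$ is free in $r$ or in $\phi$, then
\begin{equation}\label{eq:drop}
\CT\models\exists_Y b \quad\text{and}\quad \CT\models r\wedge b\rightarrow\phi
\qquad\text{imply}\qquad \CT\models r\rightarrow\phi .
\end{equation}
Indeed, in a model of $\CT$ any valuation can be changed on $Y$ so as to satisfy $b$, and the change affects neither $r$ nor $\phi$.

\subsection{Syntax}

A \emph{goal} is a finite multiset of constraints of either kind. A \emph{program} is a finite set of \emph{simplification} rules $H\Leftrightarrow C\mid B$ and \emph{propagation} rules $H\Rightarrow C\mid B$. The head $H$ is a non-empty multiset of user-defined constraints, the guard $C$ is a built-in constraint, omitted when it is $\true$, and the body $B$ is a goal.

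\subsection{Operational semantics}

A configuration $\conf{G,K,d}$ consists of a goal $G$, a multiset $K$ of user-defined constraints and a built-in store $d$. There are four kinds of transitions:
\[
\begin{array}{lll}
\textbf{Solve} & \conf{(c,G),K,d}\step\conf{G,K,d\wedge c} & c\text{ built-in,}\\[3pt]
\textbf{Introduce} & \conf{(h,G),K,d}\step\conf{G,(h,K),d} & h\text{ user-defined,}\\[3pt]
\textbf{Simplify} & \conf{G,(H',K),d}\step\conf{(B,G),K,d\wedge H{=}H'} & \text{by } H\Leftrightarrow C\mid B,\\[3pt]
\textbf{Propagate} & \conf{G,(H',K),d}\step\conf{(B,G),(H',K),d\wedge H{=}H'} & \text{by } H\Rightarrow C\mid B.
\end{array}
\]
The last two use a copy of a program rule whose variables are \emph{fresh}, that is, have not been used earlier in the derivation. The atoms of $H$ are paired with atoms of $H'$ having the same predicates, and $H{=}H'$ equates the corresponding arguments. These two transitions are allowed when
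\[
\CT\models d\rightarrow\phi, \qquad\text{where } \phi \text{ is } \exists_{\Fv(H)}(H{=}H'\wedge C).
\]
We call $\phi$ the \emph{test} of the transition. In \cite{DGM12} Solve may also replace the store by an equivalent formula. This affects neither tests nor answers, so we keep the store as the conjunction of all the constraints added to it.

\begin{definition}[Answers]
The \emph{qualified answers} of a goal $G$ in a program $P$ are
\[
\QA_P(G)=\{\exists_{-\Fv(G)}(K\wedge d)\mid \conf{G,\emptyset,\true}\step^*\conf{\emptyset,K,d}\not\step\}.
\]
Those obtained with $K=\emptyset$ form the set $\SA_P(G)$ of \emph{data sufficient answers}.
\end{definition}

Data sufficient answers are compared up to equivalence in $\CT$. For qualified answers multiplicities also count, as in \cite[Section~4.2]{DGM12}: we identify two of them when they are equivalent in $\CT$ and each user-defined predicate occurs equally often in both. A finer comparison would only make answers harder to preserve.

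\begin{definition}[Dialects]
CHR$_n$ consists of the programs whose heads have at most $n$ atoms. A data sufficient answer is \emph{trivial} if it equals its goal. A CHR$_n$ program belongs to CHR$_{n,d}$ if some goal has a non-trivial data sufficient answer in it, and to CHR$_{n,t}$ otherwise.
\end{definition}

\section{Separating CHR and CHR$_1$}\label{sec:sep}

We first recall the encodings to be excluded \cite[Definition~4.1]{DGM12}.

\begin{definition}[Acceptable encoding]
An \emph{acceptable encoding} of one dialect into another, for a class of goals $\G$, consists of a map $\enc{\cdot}$ on programs and a map $\enc{\cdot}_g$ on goals such that:
\begin{enumerate}
\item the two dialects use the same theory $\CT$;
\item $\enc{G,G'}_g=(\enc{G}_g,\enc{G'}_g)$, and $\enc{\cdot}_g$ fixes built-in constraints;
\item $\SA_P(G)=\SA_{\enc{P}}(\enc{G}_g)$ for every source program $P$ and every $G\in\G$.
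\end{enumerate}
With $\QA$ in place of $\SA$ we obtain an \emph{acceptable encoding for qualified answers}.
\end{definition}

The translation of an atom is thus an arbitrary goal, which may contain built-in constraints, new predicates and new variables. In the following lemma $A$ and $A'$ are arbitrary goals too, and they may share variables.

\begin{lemma}\label{lem:erase}
Let $Q$ be a CHR$_1$ program. If $\true\in\SA_Q(A,A')$, then $\true\in\SA_Q(A)$.
\end{lemma}

\begin{proof}
Let $V=\Fv(A,A')$ and take a derivation
\[
\conf{(A,A'),\emptyset,\true}\step^*\conf{\emptyset,\emptyset,d}
\qquad\text{with}\qquad \CT\models\exists_{-V}d .
\]
Colour the constraints of $A$ red and those of $A'$ blue. Since heads are single, each transition acts on exactly one constraint. Give the colour of this constraint to the transition, and to the body, the equations and the fresh variables that it introduces. The variables in $V$ have no colour. By induction on the derivation, each free variable of a red constraint is red or lies in $\Fv(A)$, and each free variable of a blue constraint is blue or lies in $\Fv(A')$.

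Now erase all blue transitions and blue constraints. To see that a derivation for $A$ remains, we only have to check the test $\phi$ of each red rule application. We know that $\CT\models r\wedge b\rightarrow\phi$, where $r$ and $b$ are the red and blue parts of the built-in store at that point. As $b$ is part of $d$, we have $\CT\models\exists_{-V}b$. The variables quantified here are blue, so they are not free in $r$ or in $\phi$. Hence $\CT\models r\rightarrow\phi$ by \eqref{eq:drop}, as required.

The new derivation stops at $\conf{\emptyset,\emptyset,d'}$, where $d'$ is the red part of $d$. Its answer $\exists_{-\Fv(A)}d'$ is the same formula as $\exists_{-V}d'$. This follows from $\exists_{-V}d$, so it is equivalent to $\true$.
\end{proof}

A single rule with two atoms in its head violates the lemma, and this gives \cite[Theorem~4.3]{DGM12}.

\begin{theorem}\label{th:main}
Let $n\geq2$, and let $\G$ be a class of goals which contains every sub-multiset of every head of a source rule. Then CHR$_{n,d}$ has no acceptable encoding into CHR$_1$ for $\G$.
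\end{theorem}

\begin{proof}
Let $h$ be any user-defined atom, and let $P$ consist of the rule
\[
h,h\Leftrightarrow\true .
\]
In $P$ the goal $(h,h)$ has the data sufficient answer $\true$, which differs from the goal, so $P$ is in CHR$_{n,d}$. The goal $h$ has no data sufficient answer. Both goals are in $\G$.

Suppose that an acceptable encoding exists, and put $A=\enc{h}_g$. Then $\enc{h,h}_g=(A,A)$, so $\true\in\SA_{\enc{P}}(A,A)$. Lemma~\ref{lem:erase} gives $\true\in\SA_{\enc{P}}(A)=\SA_P(h)=\emptyset$, a contradiction.
\end{proof}

An encoding of a dialect restricts to any smaller one. Moreover an encoding which preserves qualified answers preserves the data sufficient ones, since these are the qualified answers without user-defined atoms. We therefore obtain \cite[Corollaries~4.4 and~4.7]{DGM12} as well.

\begin{corollary}
For $n$ and $\G$ as in Theorem~\ref{th:main}, neither CHR$_n$ nor CHR has an acceptable encoding, or an acceptable encoding for qualified answers, into CHR$_1$ for $\G$.
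\end{corollary}

The proofs above also apply when a propagation rule may fire only once on the same constraints \cite{Ab97}. In CHR$_1$ the record of such a firing concerns one constraint, and it is kept or erased together with that constraint.

The next example shows why the choice of the answer $\true$ matters.

\begin{example}
Let $\CT$ be the theory of syntactic equality over a signature with a constant $a$ and at least one other ground term. Consider the CHR$_1$ program
\begin{align*}
p(X,Y)&\Leftrightarrow X=a,\ w(Y)\\
q(X,Y)&\Leftrightarrow X=a\mid Y=a\\
w(Y)&\Leftrightarrow Y=a\mid\true .
\end{align*}
Neither $p(X,Y)$ nor $q(X,Y)$ has a data sufficient answer. Together they unblock each other, and their only answer is $X=a\wedge Y=a$. So this program has the same data sufficient answers as the rule
\[
p(X,Y),q(X,Y)\Leftrightarrow X=a,\ Y=a
\]
on every sub-multiset of its head.
\end{example}

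A proof based on a rule of this kind therefore needs further goals. The one in \cite{DGM12} uses goals containing the built-in constraint $c'$, although the hypothesis on $\G$ does not guarantee that they belong to $\G$. The proof above uses only goals supplied by that hypothesis.

\section{A hierarchy for qualified answers}\label{sec:hier}

Stores which say nothing about the goal also let us join two derivations without enabling new rules. This gives one argument for \cite[Theorem~4.6]{DGM12}, which is the case $m=1$ below, and for \cite[Theorem~5.2]{DGM12}, which is the case $n=m+1$. We write $G^j$ for $j$ copies of the goal $G$. Recall that multiplicities count in qualified answers.

\begin{theorem}\label{th:hier}
Let $n>m\geq1$, and let $\G$ contain every sub-multiset of every head of a source rule. Assume that source programs may use two user-defined predicates $h$ and $k$ of arity zero. Then CHR$_{n,t}$, and hence CHR$_n$, has no acceptable encoding for qualified answers into CHR$_m$ for $\G$.
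\end{theorem}

\begin{proof}
Let $P$ consist of the rule $h^{m+1}\Leftrightarrow k$. Only goals without user-defined atoms have data sufficient answers in $P$, and these answers are trivial, so $P$ is in CHR$_{n,t}$. The goals $h$ and $h^m$ are their own qualified answers, while $\QA_P(h^{m+1})=\{k\}$.

Suppose that an encoding exists, and put $A=\enc{h}_g$ and $V=\Fv(A)$. In $\enc{P}$ there are derivations
\[
\conf{A^m,\emptyset,\true}\step^*\conf{\emptyset,h^m,r}\not\step
\qquad\text{and}\qquad
\conf{A,\emptyset,\true}\step^*\conf{\emptyset,h,b}\not\step
\]
with answers $h^m$ and $h$, and we may choose their fresh variables to be disjoint. Interpreting $h$ as true in these answers shows that $\CT\models\exists_{-V}r$ and $\CT\models\exists_{-V}b$. Hence $\CT\models\exists_{-V}(r\wedge b)$. A test entailed by a store is entailed by any larger store, so we can run one derivation after the other:
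\[
\conf{A^{m+1},\emptyset,\true}\step^*\conf{\emptyset,h^{m+1},r\wedge b}.
\]
A rule applicable to the last configuration would use at most $m$ copies of $h$, and its test $\phi$ would contain only fresh variables. By \eqref{eq:drop} we would have $\CT\models r\rightarrow\phi$, so the rule would already apply to $\conf{\emptyset,h^m,r}$, which has no transitions. Thus no rule applies, and $h^{m+1}$ is a qualified answer of $A^{m+1}=\enc{h^{m+1}}_g$. This contradicts $\QA_P(h^{m+1})=\{k\}$.
\end{proof}

\section{Conclusions and related work}\label{sec:concl}

The rule $h,h\Leftrightarrow\true$ and the goals $h$ and $(h,h)$ suffice to exclude an acceptable encoding of CHR into CHR$_1$. With two atoms in a head, constraints can wait for each other without leaving any trace in the answer. With single heads, two goals can wait for each other only by constraining their shared variables, and the answer records this.

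The separation theorems are due to Di Giusto, Gabbrielli and Meo \cite{DGM09,DGM12}, whose notion of encoding derives from work such as that of de Boer and Palamidessi \cite{BP94}. Theirs is the only earlier proof that we know, and several of our ingredients come from it. For user-defined goals, Lemma~\ref{lem:erase} is the case $c=d=\true$ of the first of the two clauses of \cite[Lemma~4.2]{DGM12}. That clause is justified there briefly, without discussing the variables created during a derivation, which we handle by \eqref{eq:drop}. The rule $H,H\Leftrightarrow c$ also appears there, to show that their lemma fails for multiple heads. Their theorem, however, is deduced from the second and harder clause. Our contribution is to observe that the answer $\true$ makes that clause unnecessary, and to prove in full the one case which remains.

Likewise, running two derivations in sequence is the idea of their proof of \cite[Theorem~5.2]{DGM12}. In Theorem~\ref{th:hier} the use of identical atoms of arity zero removes the need to trace target atoms back to source atoms. We have not revisited their results on Turing completeness, nor their hierarchy for data sufficient answers under encodings which leave goals unchanged \cite[Theorem~5.1]{DGM12}.

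Our colouring follows each constraint back to its ancestor in the goal. This device is used informally in \cite{DGM12}. Gabbrielli, Mauro, Meo and Sneyers \cite{GMMS10} formalize it as the forest of a computation, in order to decide the existence of terminating computations in CHR$_1$ without function symbols. Finally, results of this kind depend on the operational semantics. Gabbrielli, Mauro and Meo \cite{GMM13} show that, when rules have priorities, heads with more than two atoms add no expressive power. We make no claim about semantics which prescribe an order of rule application.

\begin{thebibliography}{9}

\bibitem{Ab97}
S.~Abdennadher.
Operational semantics and confluence of constraint propagation rules.
In \emph{Proc.\ CP 1997}, LNCS 1330, pages 252--266. Springer, 1997.

\bibitem{BP94}
F.~S. de Boer and C.~Palamidessi.
Embedding as a tool for language comparison.
\emph{Information and Computation}, 108(1):128--157, 1994.

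\bibitem{DGM09}
C.~Di Giusto, M.~Gabbrielli, and M.~C. Meo.
Expressiveness of multiple heads in CHR.
In \emph{Proc.\ SOFSEM 2009}, LNCS 5404, pages 205--216. Springer, 2009.

\bibitem{DGM12}
C.~Di Giusto, M.~Gabbrielli, and M.~C. Meo.
On the expressive power of multiple heads in CHR.
\emph{ACM Transactions on Computational Logic}, 13(1), 2012. arXiv:0804.3351.

\bibitem{Fr98}
T.~Fr\"uhwirth.
Theory and practice of Constraint Handling Rules.
\emph{Journal of Logic Programming}, 37(1--3):95--138, 1998.

\bibitem{GMM13}
M.~Gabbrielli, J.~Mauro, and M.~C. Meo.
The expressive power of CHR with priorities.
\emph{Information and Computation}, 228:62--82, 2013.

\bibitem{GMMS10}
M.~Gabbrielli, J.~Mauro, M.~C. Meo, and J.~Sneyers.
Decidability properties for fragments of CHR.
\emph{Theory and Practice of Logic Programming}, 10(4--6):611--626, 2010. arXiv:1007.4476.

\end{thebibliography}

\end{document}
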